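\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\title[Bessel and Dunkl processes with arbitrary drift]{Sharp limit theorems for Bessel and Dunkl processes with arbitrary drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{Primary 60B20; Secondary 60F05, 60F15, 60F17, 60J60, 33C52}
\keywords{Dunkl processes, Bessel processes with drift, Dyson Brownian motions, total variation distance, strong laws of large numbers, central limit theorems.}

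\begin{document}

\begin{abstract}
Bessel and Dunkl processes $(X_t)_{t\ge0}$ with drift $\lambda$ are known to satisfy a central limit theorem if $\lambda$ lies on no reflecting hyperplane. For all root systems, multiplicities $k\ge0$, drift vectors, and initial distributions, we show that $X_t-t\lambda$ can be coupled so that it eventually coincides with the driftless process associated with the roots orthogonal to $\lambda$. This yields the strong law of large numbers conjectured by Voit, a functional central limit theorem, and a law of the iterated logarithm. Our main result concerns start in $0$ and positive multiplicities. After an explicit shift, the total variation distance between the two processes on $[T,\infty[$ is bounded above and below by constant multiples of $\min(1,\Lambda/T)$ with an explicit $\Lambda$. The constants depend only on upper and lower bounds for $k$, and not on the dimension, the root system, or the drift.
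\end{abstract}

\maketitle

\section{Introduction}

Let $(B_t)_{t\ge0}$ be a Brownian motion on the Hermitian $N\times N$ matrices, let $\lambda_1\ge\ldots\ge\lambda_N$, and let $X_t$ be the ordered spectrum of $B_t+t\,\mathrm{diag}(\lambda)$. By classical perturbation theory, $X_t/t\to\lambda$ a.s., and $(X_t-t\lambda)/\sqrt t$ converges in distribution. The limit is standard normal if the $\lambda_i$ are distinct. In general, each group of equal $\lambda_i$ contributes the spectrum of an independent Gaussian matrix.

This process belongs to the family of Bessel and Dunkl processes with drift which Voit \cite{V1} constructed for all root systems $R$ and multiplicities $k\ge0$. Matrix models exist only for special, so-called geometric, values of $k$. In \cite{V1}, a strong law of large numbers (SLLN) and a central limit theorem (CLT) are proved in dimension one and for the geometric Bessel processes, and they are conjectured in general. For the CLT, $\lambda$ has to be regular, i.e., orthogonal to no root. The subsequent paper \cite{V2} proves the CLT, without a rate, for all $R$ and $k$ and regular $\lambda$. It leaves open the SLLN and the limit distribution for singular $\lambda$.

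In the present paper we treat all drift vectors and determine the size of the error. The limit is the driftless process $(Z_t)_{t\ge0}$ with start in $0$ which belongs to the root system $R'=R\cap\lambda^\perp$. With roots of length $1$, put
\begin{equation}\label{data}
\rho:=\sum_{\alpha\in R_+\setminus R'}\frac{k(\alpha)\,\alpha}{\la\alpha,\lambda\ra},\qquad
H:=\sum_{\alpha\in R_+\setminus R'}\frac{k(\alpha)\,\alpha\alpha^{\top}}{\la\alpha,\lambda\ra^2},\qquad
\Sigma:=\mathrm{Id}+2\sum_{\beta\in R_+\cap R'}k(\beta)\,\beta\beta^{\top},
\end{equation}
and
\begin{equation}\label{Lambda}
\Lambda:=\tr H\quad\text{for Dunkl processes},\qquad \Lambda:=\sqrt{\tr(H^2\Sigma)}\quad\text{for Bessel processes}.
\end{equation}
Our main result, Theorem \ref{main}, states that for $X_0=0$, $1/k_0\le k\le k_0$, and all $T>0$, the total variation distance satisfies
\begin{equation}\label{intro-main}
d_{TV}\bigl((X_t)_{t\ge T},\,(t\lambda+\rho+Z_t)_{t\ge T}\bigr)\asymp\min(1,\Lambda/T)
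\end{equation}
with constants which depend on $k_0$ only. So \eqref{intro-main} remains valid when the dimension grows or $\lambda$ approaches a wall, and it gives a necessary and sufficient condition for the approximation. For instance, for a Dyson Brownian motion with $N$ particles, fixed $k>0$, and drift $(N,\ldots,2,1)$, the distance tends to $0$ if and only if $T/\sqrt N\to\infty$. For a fixed root system we also admit all $k\ge0$ and all initial distributions. We then obtain a coupling with $X_t=t\lambda+Z_t$ for all large $t$, and hence the SLLN, a functional CLT, and a law of the iterated logarithm.

Two of our tools come from earlier work. The first is time inversion, which is due to Watanabe \cite{W} in dimension one and to Gallardo and Yor \cite{GY} for Dunkl processes and their radial parts; see also \cite{Ka}. It turns our problem into one for small times, and it already suffices for the SLLN. The second is conjugation with the square root of the weight function. It underlies the short-time estimates of R\"osler \cite{R2}, on which \cite{V2} is based, and the absolute continuity relations in \cite{CGY}. We conjugate only with the factors which do not vanish at $\lambda$. The main work is to make the resulting estimates independent of $R$. This rests on cancellations between pairs of roots and, in Lemma \ref{blocks}, on the classification of root systems.

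The plan is as follows. Section 2 collects known facts, and Section 3 contains the precise results. Section 4 is concerned with time inversion and a change of measure between $R$ and $R'$. In Section 5 we derive the uniform estimates which lead to \eqref{intro-main} in Section 6. Arbitrary starting points are treated in Section 7.

\section{Basics on Dunkl theory and processes with drift}

For the following facts see \cite{D, R1, RV1, RV2, CGY}, and \cite{H} for reflection groups.

\subsection{Root systems and Dunkl operators}
Let $R\subset\R^N$ be a reduced root system, not necessarily crystallographic or spanning, with $|\alpha|=1$ for $\alpha\in R$. The reflections $\sigma_\alpha y=y-2\la\alpha,y\ra\alpha$ generate a finite group $W$. Fix a positive subsystem $R_+$ with closed chamber $C$ and a $W$-invariant function $k:R\to[0,\infty[$. Put
$$u_\alpha(y):=\frac1{\la\alpha,y\ra},\qquad \gamma:=\sum_{\alpha\in R_+}k(\alpha),\qquad w_k(y):=\prod_{\alpha\in R_+}|\la\alpha,y\ra|^{2k(\alpha)}.$$
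The Dunkl operators $\mathcal T_jf=\partial_jf+\sum_{\alpha\in R_+}k(\alpha)\alpha_ju_\alpha(f-f\circ\sigma_\alpha)$ commute, and
$$Lf:=\frac12\sum_{j=1}^N\mathcal T_j^2f=\frac12\Delta f+\sum_{\alpha\in R_+}k(\alpha)\Bigl(u_\alpha\partial_\alpha f+\frac{u_\alpha^2}2(f\circ\sigma_\alpha-f)\Bigr).$$
The operator $L$ annihilates linear functions. We also need the identity
\begin{equation}\label{dunkl-id}
\Bigl|\sum_{\alpha\in R_+}k(\alpha)u_\alpha\alpha\Bigr|^2=\sum_{\alpha\in R_+}k(\alpha)^2u_\alpha^2
\end{equation}
from \cite{D}. The Dunkl kernel $E_k(\cdot,y)$ is the analytic solution of $\mathcal T_jf=y_jf$ ($j=1,\ldots,N$) with $f(0)=1$, and $J_k(x,y):=|W|^{-1}\sum_{g\in W}E_k(x,gy)$ is the Bessel function.

\subsection{The processes}
We treat two cases in parallel. In the \emph{Dunkl case} the state space is $\R^N$ and $K:=E_k$. In the \emph{Bessel case} the state space is $C$ and $K:=J_k$. In both cases $K$ is analytic and symmetric, $K(tx,y)=K(x,ty)$, and $0<K(x,y)\le e^{|x||y|}$. The process without drift is the Feller process with the transition densities
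$$p_t(x,y)=c_k\,t^{-\gamma-N/2}e^{-(|x|^2+|y|^2)/(2t)}K(x/t,y)$$
w.r.t.\ $w_k(y)\,dy$, where $c_k$ is a normalization.

For the Dunkl process $X$ and $f\in C^2(\R^N)$, the process $f(X_t)-\int_0^tLf(X_r)\,dr$ is a local martingale. We write $e^{tL}$ for the semigroup. For $f\in C_c^\infty(\R^N)$, the function $v=e^{tL}f$ is smooth on $[0,\infty[\times\R^N$ and solves $\partial_tv=Lv$. The projection of $X$ to $C\cong\R^N/W$ is the Bessel process and has continuous paths. The norm $|X|$ is a classical Bessel process of dimension $N+2\gamma$.

Let $(\xi_t)$ be the coordinate process on the space of RCLL paths, with filtration $(\mathcal F_t)$, and let $P_x$ be the law of the driftless process with start in $x$. For $\lambda$ in the state space, the process with drift $\lambda$ of \cite{V1} has the law $P_x^\lambda$ given by
\begin{equation}\label{drift}
P_x^\lambda=e^{-|\lambda|^2t/2}\,\frac{K(\xi_t,\lambda)}{K(x,\lambda)}\,P_x\qquad\text{on }\mathcal F_t.
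\end{equation}

\section{The limit processes: Definition and main results}

We fix $\lambda\in C$. In the Dunkl case this is no restriction, as $R_+$ may be chosen accordingly. Let
$$R':=\{\alpha\in R:\la\alpha,\lambda\ra=0\},\qquad R_+':=R'\cap R_+,\qquad S:=R_+\setminus R'=\{\alpha\in R:\la\alpha,\lambda\ra>0\}.$$
The objects associated with $R'$ and the restriction of $k$ are denoted by $W',C',\mathcal T_j',L',K'$. We write $Q_y$ and $Q_y^z$ for the laws of the corresponding processes with start in $y$, without drift and with drift $z$. The group $W'$ is the stabilizer of $\lambda$. It permutes $S$, fixes the vector $\rho$ in \eqref{data}, and commutes with $H$.

For $a\perp R'$ the definition of the kernel gives $K'(y+a,z)=e^{\la a,z\ra}K'(y,z)$. Inserting this into the transition densities, we see that
\begin{equation}\label{shift}
\text{if $Y$ has the law $Q_y$ and $a,b\perp R'$, then $(Y_t+a+tb)_{t\ge0}$ has the law $Q_{y+a}^b$.}
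\end{equation}

\begin{definition}
Let $Z$ be a process with law $Q_0$. For $X$ with law $P_x^\lambda$, $Y$ with law $Q_y$, and $T>0$ put
$$d_T(x,y):=d_{TV}\bigl((X_t-t\lambda)_{t\ge T},(Y_t)_{t\ge T}\bigr),$$
where $d_{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$ is applied to the laws. For $x=0$ and $y=\rho$ we may take $Y=\rho+Z$. In this case we write
$$d_T:=d_T(0,\rho),\qquad \bar d_T:=d_{TV}\Bigl(\frac{X_T-T\lambda-\rho}{\sqrt T},\,Z_1\Bigr).$$
\end{definition}

The process $Z$ has the Brownian scaling property, so $\bar d_T\le d_T$. The density of $Z_1$ is
\begin{equation}\label{limit-density}
\mathrm{const}\cdot e^{-|z|^2/2}\prod_{\beta\in R_+'}|\la\beta,z\ra|^{2k(\beta)}
\end{equation}
on $\R^N$ in the Dunkl case and on $C'$ in the Bessel case. For regular $\lambda$, $Z$ is a Brownian motion.

\begin{theorem}\label{main}
For each $k_0\ge1$ there is a constant $c=c(k_0)$ with the following property. For all $N$, all root systems $R\subset\R^N$, all multiplicities with $1/k_0\le k\le k_0$, all $\lambda\in C$, and all $T>0$,
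$$c^{-1}\min(1,\Lambda/T)\le d_T\le c\min(1,\Lambda/T)$$
in the Dunkl case and in the Bessel case, with $\Lambda$ as in \eqref{Lambda}. For $T\ge c\Lambda$, the same bounds hold for $\bar d_T$.
\end{theorem}

\begin{example}
Let $R=A_{N-1}$ and fix $k>0$. Let the coordinates of $\lambda$ take the distinct values $\mu_1,\ldots,\mu_p$, where $\mu_a$ appears $n_a$ times. In the Bessel case, $X$ is a Dyson Brownian motion with drift, $Z$ consists of independent Dyson Brownian motions with $n_1,\ldots,n_p$ particles, and $\rho_i=k\sum_{j:\lambda_j\ne\lambda_i}(\lambda_i-\lambda_j)^{-1}$. With $\theta_a:=\sum_{b\ne a}n_an_b(\mu_a-\mu_b)^{-2}$, Eq.~\eqref{Lambda-norm} below shows that, uniformly in $N$ and $\lambda$,
$$\Lambda\asymp\Bigl(\sum_a\theta_a^2\Bigr)^{1/2}\quad\text{(Bessel case)},\qquad \Lambda\asymp\sum_a\theta_a\quad\text{(Dunkl case)}.$$
For $\lambda=(N,\ldots,2,1)$ these orders are $\sqrt N$ and $N$. For $\lambda=(1,0,\ldots,0)$ both are $N$.
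\end{example}

The influence of the starting point is described by the modified first moment $m(x):=\nabla_\lambda\log K(x,\lambda)$ from \cite{V1}. Let $\Pi:=\Sigma^{-1}$ in the Dunkl case, and let $\Pi$ be the orthogonal projection onto $(R')^\perp$ in the Bessel case.

\begin{theorem}\label{start}
Fix $R$, $k\ge0$, $\lambda\in C$, and starting points $x,y$. The following holds for $T\to\infty$, where the error terms may depend on these data.
\begin{enumerate}
\item[\rm(1)] With $b:=\Pi y-m(x)-\rho$,
$$d_T(x,y)=T^{-1/2}\,\E\bigl(\la b,Z_1\ra^+\bigr)+O(1/T).$$
The leading term vanishes if and only if $b=0$, in particular for $y=\Sigma m(x)+\rho$.
\item[\rm(2)] With $h:=\tr H$ in the Dunkl case and $h:=0$ in the Bessel case,
$$d_T=\frac1{2T}\,\E\Bigl(\bigl(\la Z_1,HZ_1\ra-\tr(H\Sigma)+h\bigr)^+\Bigr)+O(T^{-3/2}).$$
\end{enumerate}
\end{theorem}

By (1), the rate $1/T$ in Theorem \ref{main} drops to $T^{-1/2}$ if a nonzero shift $\rho$ is omitted. For Dunkl processes with regular drift, (2) gives $Td_T\to\frac12\tr H$.

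\begin{theorem}\label{coupling}
Let $X$ be a Dunkl or Bessel process with $k\ge0$, any drift $\lambda$, and any initial distribution. Then $X$ and $Z$ can be realized on one probability space such that a.s.\ $X_t=t\lambda+Z_t$ for all sufficiently large $t$. Moreover:
\begin{enumerate}
\item[\rm(1)] $X_t/t\to\lambda$ and $\limsup_{t\to\infty}|X_t-t\lambda|/\sqrt{2t\log\log t}=1$ almost surely.
\item[\rm(2)] For $T\to\infty$, the processes $((X_{Tt}-Tt\lambda)/\sqrt T)_{t\ge0}$ converge in distribution to $Z$ in the Skorokhod topology, and the law of $(X_T-T\lambda)/\sqrt T$ converges to \eqref{limit-density} in total variation.
\end{enumerate}
\end{theorem}

\section{Time inversion and a Girsanov-type result}

In this section $k\ge0$ is arbitrary. We start with the time inversion of \cite{GY} and include the short computation for the form which we need.

\begin{lemma}\label{inversion}
If $X$ has the law $P_x^\lambda$, then $(sX_{1/s})_{s>0}$ has the finite-dimensional distributions of $P_\lambda^x$. Consequently, with $s=1/T$,
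\begin{equation}\label{small-time}
d_T(x,y)=d_{TV}\bigl(P_\lambda^x|_{\mathcal F_s},\,Q_\lambda^y|_{\mathcal F_s}\bigr),
\end{equation}
and $\bar d_T$ is the distance between the laws of $\xi_s$ under $P_\lambda$ and $Q_\lambda^\rho$.
\end{lemma}

\begin{proof}
Let $0<t_1<\ldots<t_n$, $s_i=1/t_i$, $y_i=t_iz_i$, and $d=\gamma+N/2$. Then $w_k(y_i)\,dy_i=t_i^{2d}w_k(z_i)\,dz_i$, and
\begin{align*}
p_{t_1}(x,y_1)&=c_kt_1^{-d}e^{-t_1|z_1|^2/2}\cdot e^{-s_1|x|^2/2}K(z_1,x),\\
p_{t_{i+1}-t_i}(y_i,y_{i+1})&=(t_it_{i+1})^{-d}e^{(t_i|z_i|^2-t_{i+1}|z_{i+1}|^2)/2}\cdot p_{s_i-s_{i+1}}(z_{i+1},z_i),\\
e^{-t_n|\lambda|^2/2}K(y_n,\lambda)&=c_k^{-1}t_n^{-d}e^{t_n|z_n|^2/2}\cdot p_{s_n}(\lambda,z_n).
\end{align*}
Multiplying these identities and dividing by $K(x,\lambda)=K(\lambda,x)$ gives the first claim. By \eqref{shift}, $(t\lambda+Y_t)_{t\ge0}$ has the law $Q_y^\lambda$, to which the first claim applies as well. This proves the rest, since total variation distances on path space are determined by the finite-dimensional distributions.
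\end{proof}

Consider the open, $W'$-invariant cone
$$\Omega:=\{y\in\R^N:\ \la\alpha,y\ra>0\text{ for all }\alpha\in S\},$$
which contains $\lambda$. We have $\Omega\cap C'=\Omega\cap C$, and all reflections in $W$ which fix a point of $\Omega$ belong to $W'$. As $C$ and $C'$ are fundamental domains and stabilizers are generated by reflections, it follows that
\begin{equation}\label{disjoint}
g\Omega\cap\Omega=\emptyset\qquad\text{for }g\in W\setminus W'.
\end{equation}
On $\Omega$ we define the smooth $W'$-invariant functions
$$\phi(y):=\sum_{\alpha\in S}k(\alpha)\log\la\alpha,y\ra,\qquad U:=\frac12\sum_{\alpha\in S}k(\alpha)(k(\alpha)-1)u_\alpha^2,$$
as well as $\kappa:=\frac12\sum_{\alpha\in S}k(\alpha)u_\alpha^2$ in the Dunkl case and $\kappa:=0$ in the Bessel case. At $\lambda$, the function $\phi$ has the gradient $\rho$ and the Hessian $-H$. The operator
$$L^\circ f:=L'f+\la\nabla\phi,\nabla f\ra$$
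arises from $L$ by deleting the jumps which leave $\Omega$:
\begin{equation}\label{L-split}
Lf=L^\circ f+\frac12\sum_{\alpha\in S}k(\alpha)u_\alpha^2(f\circ\sigma_\alpha-f)\qquad\text{on }\Omega.
\end{equation}
The difference of the identities \eqref{dunkl-id} for $R$ and $R'$ is $|\nabla\phi|^2+2\sum_{\beta\in R'_+}k(\beta)u_\beta\partial_\beta\phi=\sum_{\alpha\in S}k(\alpha)^2u_\alpha^2$. Since $\Delta\phi=-\sum_{\alpha\in S}k(\alpha)u_\alpha^2$, we obtain
\begin{equation}\label{conj}
L'\phi+\tfrac12|\nabla\phi|^2=U,\qquad\text{and thus}\qquad e^{-\phi}L'(e^\phi f)=L^\circ f+Uf.
\end{equation}

\begin{proposition}\label{girsanov}
Let $G$ be open and $W'$-invariant with compact closure in $\Omega$, and let $\tau:=\inf\{t:\xi_t\notin G\text{ or }\xi_{t-}\notin G\}$. Then for all starting points $y\in G$ and $s>0$,
$$\mathbf 1_{\{s<\tau\}}P_y=\mathbf 1_{\{s<\tau\}}\,\Xi_s\,Q_y\quad\text{on }\mathcal F_s,\qquad\text{where}\quad \Xi_s:=\exp\Bigl(\phi(\xi_s)-\phi(y)-\int_0^s(U+\kappa)(\xi_t)\,dt\Bigr).$$
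\end{proposition}

\begin{proof}
We first consider the Dunkl case. Under $Q_y$ the $W'$-orbit of $\xi_t$ moves continuously, so $\xi_{t\wedge\tau}\in\overline G$. Let $0\le f\in C_c^\infty(\R^N)$ and $v(t,\cdot):=e^{(s-t)L}f\ge0$. By \eqref{conj} and \eqref{L-split}, we have on $G$
$$e^{-\phi}(\partial_t+L'-U-\kappa)(e^\phi v)=(\partial_t+L^\circ-\kappa)v=-\frac12\sum_{\alpha\in S}k(\alpha)u_\alpha^2\;v\circ\sigma_\alpha\le0.$$
Hence $\Xi_tv(t,\xi_t)$, stopped at $\tau$, is a nonnegative $Q_y$-supermartingale, and
$$\E_{Q_y}(\Xi_sf(\xi_s);s<\tau)\le\E_{P_y}f(\xi_s).$$
The functional $\mathbf 1_{\{t<\tau\}}\Xi_t$ is multiplicative. By the Markov property, the inequality therefore extends to finite-dimensional distributions, and so $\mathbf 1_{\{s<\tau\}}\Xi_sQ_y\le P_y$ on $\mathcal F_s$.

Conversely, take a $W'$-invariant $0\le\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $\overline G$, and put $\tilde v(t,\cdot):=\chi e^{-\phi}e^{(s-t)L'}f$. As $\tilde v$ vanishes outside $\Omega$, we have on $G$
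$$(\partial_t+L+U+\kappa)\tilde v=(\partial_t+L^\circ+U)\tilde v=0.$$
Thus $\exp(\int_0^t(U+\kappa)(\xi_r)\,dr)\,\tilde v(t,\xi_t)$, stopped at $\tau$, is a nonnegative $P_y$-martingale. As before, this gives $\mathbf 1_{\{s<\tau\}}\Xi_s^{-1}P_y\le Q_y$. The two inequalities prove the claim.

In the Bessel case we take a $W$-invariant $f$ in the first step. Then $(\partial_t+L^\circ)v=0$ by \eqref{L-split}. In the second step we take a $W'$-invariant $f$ and replace $\tilde v$ by $\sum_{g\in W/W'}\tilde v\circ g^{-1}$. This function is $W$-invariant and equals $\tilde v$ on $\Omega$ by \eqref{disjoint}. Both steps then work with $\kappa=0$. These test functions suffice because $G\cap C=G\cap C'$.
\end{proof}

\section{Estimates which do not depend on the root system}

In Sections 5 and 6 we assume that $1/k_0\le k\le k_0$ and $S\ne\emptyset$. All constants, including those hidden in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$, depend on $k_0$ only.

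For $v,w\in\R^S$, $I\subset S$, and $\beta\in R'_+$ put $|v|_I^2:=\sum_{\alpha\in I}v_\alpha^2$ and
$$\Psi_0(v,w):=\sum_{\alpha\in S}v_\alpha w_\alpha\,\alpha\alpha^\top,\qquad \Psi_\beta(v,w):=\sum_{\alpha\in S}\la\alpha,\beta\ra^2v_\alpha w_{\sigma_\beta\alpha}.$$
We regard $\Psi=(\Psi_0,(\Psi_\beta)_\beta)$ as a bilinear map into a Euclidean space, with $|\Psi|^2=\tr(\Psi_0^2)+\sum_{\beta\in R'_+}\Psi_\beta^2$.

\begin{lemma}\label{blocks}
There is a finite family $\mathcal I$ of $W'$-invariant subsets of $S$ such that the following holds for the norm $\|v\|:=(\sum_{I\in\mathcal I}|v|_I^4)^{1/4}$.
\begin{enumerate}
\item[\rm(1)] Each $\alpha\in S$ lies in one or two members of $\mathcal I$, and any two non-orthogonal roots in $S$ lie in a common member.
\item[\rm(2)] $|\Psi(v,w)|\lesssim\|v\|\,\|w\|$ for all $v,w\in\R^S$.
\item[\rm(3)] $|\Psi(v,v)|\gtrsim\|v\|^2$ for all $W'$-invariant $v\in\R^S$.
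\end{enumerate}
\end{lemma}

\begin{proof}
If we take the union of such families for the irreducible components of $R$, then $|\Psi|^2$ and $\|\cdot\|^4$ add up. By the Cauchy--Schwarz inequality we may thus assume that $R$ is irreducible with $S\neq\emptyset$. Moreover, (1) implies
$$\tr(\Psi_0(v,w)^2)=\sum_{\alpha,\alpha'\in S}\la\alpha,\alpha'\ra^2v_\alpha w_\alpha v_{\alpha'}w_{\alpha'}\le\sum_{I\in\mathcal I}|v|_I^2|w|_I^2\le\|v\|^2\|w\|^2.$$
So in (2) only the $\Psi_\beta$ have to be considered.

Assume first that $R$ is not of type $A$, $B$, or $D$. We take $\mathcal I=\{S\}$. If $R$ is dihedral, then $|R'_+|\le1$, and otherwise $|R'_+|\le120$. Hence (2) follows from $|\Psi_\beta(v,w)|\le|v|_S|w|_S$. As $R$ has rank at most $8$, we have $\tr(\Psi_0(v,v)^2)\ge(\tr\Psi_0(v,v))^2/8=|v|_S^4/8$, which is (3).

For the types $A$, $B$, $D$ we use the usual coordinates, in which the roots have the form $(\pm e_i\pm e_j)/\sqrt2$ or $\pm e_i$. In type $A$ we add a constant to all $\lambda_i$ to make them positive; this does not change $R'$ or $S$. For each value $a$ of the $|\lambda_i|$ let
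$$\mathcal N_a:=\{i:|\lambda_i|=a\},\qquad n_a:=|\mathcal N_a|,\qquad I_a:=\{\alpha\in S:\alpha_i\ne0\text{ for some }i\in\mathcal N_a\}.$$
The sets $I_a$ are $W'$-invariant and satisfy (1). With $r_i(v)^2:=\sum_{\alpha\in S,\,\alpha_i\ne0}v_\alpha^2$ we have
$$|v|_{I_a}^2\le\sum_{i\in\mathcal N_a}r_i(v)^2\le2|v|_{I_a}^2.$$

Let $\beta\in R'_+$ have the support $\{i,j\}$, where $i=j$ is allowed. Then $i,j$ belong to the same $\mathcal N_a$, and $\sigma_\beta$ exchanges the coordinates $i,j$ up to sign. Hence $|\Psi_\beta(v,w)|\le r_i(v)r_j(w)+r_j(v)r_i(w)$. At most two positive roots have the same support, so
$$\sum_{\beta\in R'_+}\Psi_\beta(v,w)^2\lesssim\sum_a\sum_{i,j\in\mathcal N_a}r_i(v)^2r_j(w)^2\lesssim\sum_a|v|_{I_a}^2|w|_{I_a}^2\le\|v\|^2\|w\|^2.$$
This proves (2).

Now let $v$ be $W'$-invariant. The $i$-th diagonal entry of $\Psi_0(v,v)$ is at least $r_i(v)^2/2$. Therefore $\sum_{a:\,n_a\le2}|v|_{I_a}^4\lesssim\tr(\Psi_0(v,v)^2)$. If $n_a\ge3$, we choose for all $i\ne j$ in $\mathcal N_a$ a root $\beta_{ij}=\beta_{ji}\in R'_+$ with support $\{i,j\}$. For a root $\alpha$ with $\alpha_i\ne0$ there are at least $n_a-2$ indices $j\in\mathcal N_a$ with $\alpha_j=0$, and for these $\la\alpha,\beta_{ij}\ra^2\ge1/4$. As $v_{\sigma_\beta\alpha}=v_\alpha$, we get
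$$\sum_{i\ne j\in\mathcal N_a}\Psi_{\beta_{ij}}(v,v)\ge\frac{n_a-2}4\sum_{i\in\mathcal N_a}r_i(v)^2\ge\frac{n_a}{12}|v|_{I_a}^2.$$
By the Cauchy--Schwarz inequality, $\sum_{i\ne j\in\mathcal N_a}\Psi_{\beta_{ij}}(v,v)^2\ge|v|_{I_a}^4/144$. Summation over $a$ proves (3).
\end{proof}

From now on, $\mathcal I$ and $\|\cdot\|$ are those of Lemma \ref{blocks} in the Bessel case. In the Dunkl case we take $\mathcal I=\{S\}$ and $\|v\|=|v|_S$ instead. Properties (1) and (2) remain true for this choice, because the norm in the lemma is at most $\sqrt2\,|v|_S$.

On $\Omega$ we consider the vector $u=(u_\alpha)_{\alpha\in S}$, which has positive entries, and the functions $\theta_\alpha:=\sum_{I\in\mathcal I,\,I\ni\alpha}|u|_I^2$. Then
\begin{equation}\label{theta}
u_\alpha\le\|u\|,\qquad \theta_\alpha\le2\|u\|^2,\qquad \sum_{\alpha\in S}\theta_\alpha u_\alpha^2=\|u\|^4.
\end{equation}
We also need the carr\'e du champ
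$$\Gamma(f):=L^\circ(f^2)-2fL^\circ f=|\nabla f|^2+\frac12\sum_{\beta\in R'_+}k(\beta)u_\beta^2(f\circ\sigma_\beta-f)^2$$
and two elementary identities. For $\alpha,\beta\in R$,
\begin{equation}\label{diff}
u_{\sigma_\alpha\beta}-u_\beta=2\la\alpha,\beta\ra\,u_\beta u_{\sigma_\alpha\beta}/u_\alpha.
\end{equation}
If $V\subset R_+$ and $V\cup(-V)$ is $\sigma_\alpha$-invariant, then averaging the terms for $\beta$ and $\pm\sigma_\alpha\beta$ gives
\begin{equation}\label{pairing}
u_\alpha\sum_{\beta\in V}k(\beta)\la\alpha,\beta\ra u_\beta=-\sum_{\beta\in V}k(\beta)\la\alpha,\beta\ra^2u_\beta u_{\sigma_\alpha\beta}.
\end{equation}
We use these identities off the reflecting hyperplanes and extend the results to $\Omega$ by continuity.

\begin{lemma}\label{u-alpha}
For $\alpha\in S$ we have $|L^\circ u_\alpha|\lesssim\theta_\alpha u_\alpha$ and $\Gamma(u_\alpha)\lesssim\theta_\alpha u_\alpha^2$ on $\Omega$.
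\end{lemma}

\begin{proof}
Write $c_\beta=\la\alpha,\beta\ra$. All sums below are restricted to $c_\beta\ne0$. By \eqref{pairing} with $V=R_+$ and by \eqref{diff},
$$\frac{L^\circ u_\alpha}{u_\alpha}=u_\alpha^2+\sum_{\beta\in R_+}k(\beta)c_\beta^2u_\beta u_{\sigma_\alpha\beta}+\sum_{\beta\in R'_+}k(\beta)c_\beta u_\beta u_{\sigma_\beta\alpha}.$$
The summands of the first sum are invariant under $\beta\mapsto\pm\sigma_\alpha\beta$. Since $\alpha\notin R'$, at most one of $\beta,\sigma_\alpha\beta$ lies in $R'$. Hence the terms of both sums which involve a root of $R'$ add up to
$$\sum_{\beta\in R'_+}k(\beta)c_\beta u_\beta\,(2c_\beta u_{\sigma_\alpha\beta}+u_{\sigma_\beta\alpha}).$$
Now $2c_\beta\sigma_\beta\alpha+\sigma_\alpha\beta=(1-4c_\beta^2)\beta$, so the singular factor $u_\beta$ cancels. We obtain
$$\frac{L^\circ u_\alpha}{u_\alpha}=u_\alpha^2+\sum_{\beta\in S,\ \sigma_\alpha\beta\notin R'}k(\beta)c_\beta^2u_\beta u_{\sigma_\alpha\beta}+\sum_{\beta\in R'_+}k(\beta)c_\beta(1-4c_\beta^2)u_{\sigma_\alpha\beta}u_{\sigma_\beta\alpha}.$$
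Furthermore, by \eqref{diff},
$$\frac{\Gamma(u_\alpha)}{u_\alpha^2}=u_\alpha^2+2\sum_{\beta\in R'_+}k(\beta)c_\beta^2u_{\sigma_\beta\alpha}^2.$$
Up to sign, each index of $u$ in the last two formulas is a root in $S$ which is not orthogonal to $\alpha$ or belongs to $W'\alpha$. It therefore lies in a member of $\mathcal I$ which contains $\alpha$. The maps $\beta\mapsto\R\sigma_\alpha\beta$ and $\beta\mapsto\sigma_\beta\alpha$ are injective on the positive roots with $c_\beta\ne0$. By the Cauchy--Schwarz inequality, each sum is thus $O(\theta_\alpha)$.
\end{proof}

The next lemma shows that the additional drift $\nabla\phi$ satisfies an equation of Burgers type.

\begin{lemma}\label{burgers}
On $\Omega$ we have $L^\circ\partial_j\phi=\partial_jU$ for $j=1,\ldots,N$. The function $\Gamma_2:=\sum_j\Gamma(\partial_j\phi)$ satisfies $\Gamma_2\asymp|\Psi(u,u)|^2$ and $\Gamma_2(\lambda)=\tr(H^2\Sigma)$.
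\end{lemma}

\begin{proof}
The operator $\mathcal T_j'$ commutes with $L'$ and acts as $\partial_j$ on the $W'$-invariant functions $\phi$, $|\nabla\phi|^2$, and $U$. Applying it to the first identity in \eqref{conj} gives the first claim.

For $\beta\in R'$ we have $(\nabla\phi)\circ\sigma_\beta-\nabla\phi=-2(\partial_\beta\phi)\beta$. We compute $u_\beta\partial_\beta\phi$ from \eqref{pairing}, with $V=S$ and the roles of $\alpha,\beta$ exchanged, and get
$$\Gamma_2=\tr\Bigl(\Bigl(\sum_{\alpha\in S}k(\alpha)u_\alpha^2\alpha\alpha^\top\Bigr)^2\Bigr)+2\sum_{\beta\in R'_+}k(\beta)\Bigl(\sum_{\alpha\in S}k(\alpha)\la\alpha,\beta\ra^2u_\alpha u_{\sigma_\beta\alpha}\Bigr)^2.$$
After expansion all terms are nonnegative, so $\Gamma_2\asymp|\Psi(u,u)|^2$. At $\lambda$ the last inner sum is $\la\beta,H\beta\ra$. As $H$ commutes with $\sigma_\beta$, the root $\beta$ is an eigenvector of $H$. Thus $\la\beta,H\beta\ra^2=\la\beta,H^2\beta\ra$, which proves the last claim.
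\end{proof}

Since $u(\lambda)$ is $W'$-invariant, Lemmas \ref{blocks} and \ref{burgers} show in the Bessel case that
\begin{equation}\label{Lambda-norm}
\Lambda\asymp\|u(\lambda)\|^2.
\end{equation}
In the Dunkl case, \eqref{Lambda-norm} is clear from the definitions. We now put
$$\Phi:=\|u-u(\lambda)\|^4,\qquad A:=\nabla\phi-\rho.$$
The functions $\Phi$ and $|A|^2$ are smooth and $W'$-invariant on $\Omega$, and they vanish at $\lambda$.

\begin{proposition}\label{lyapunov}
Assume that $\|u(\lambda)\|=1$. Then on $\{\Phi\le1\}$:
\begin{enumerate}
\item[\rm(1)] $|L^\circ\Phi|\lesssim\Phi^{1/2}$ and $|\nabla\Phi|\lesssim1$.
\item[\rm(2)] $\kappa+|\nabla U|+|L^\circ U|\lesssim1$.
\item[\rm(3)] $L^\circ|A|^2=\Gamma_2+O(|A|)$ and $L^\circ|A|^4\lesssim|A|^2+|A|^3$.
\end{enumerate}
Moreover, there is an absolute constant $\epsilon\in\,]0,1/2]$ such that on $\{\Phi\le\epsilon^4\}$ we have $\kappa\gtrsim1$ in the Dunkl case and $\Gamma_2\gtrsim1$ in the Bessel case.
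\end{proposition}

\begin{proof}
On $\{\Phi\le1\}$ we have $\|u\|\le2$, and hence $u_\alpha\le2$ and $\theta_\alpha\le8$. Put $v=u-u(\lambda)$ and $\Phi_I=|v|_I^2$, so that $\Phi=\sum_I\Phi_I^2$. By Lemma \ref{u-alpha},
$$|L^\circ\Phi_I|=\Bigl|\sum_{\alpha\in I}\bigl(2v_\alpha L^\circ u_\alpha+\Gamma(u_\alpha)\bigr)\Bigr|\lesssim\Phi_I+|u|_I^2,\qquad |\nabla\Phi_I|\le2\sum_{\alpha\in I}|v_\alpha|u_\alpha^2\lesssim|v|_I|u|_I.$$
Each $\Phi_I$ is $W'$-invariant, so $\Gamma(\Phi_I)=|\nabla\Phi_I|^2$. H\"older's inequality now gives
$$|L^\circ\Phi|\lesssim\sum_I\Phi_I(\Phi_I+|u|_I^2)\le\Phi+\Phi^{1/2}\|u\|^2,\qquad |\nabla\Phi|\lesssim\sum_I|v|_I^3|u|_I\le\|v\|^3\|u\|.$$
This proves (1). Next, $\kappa\asymp\|u\|^2$ in the Dunkl case and $\kappa=0$ in the Bessel case. By Lemma \ref{blocks}(1), Lemma \ref{u-alpha}, and \eqref{theta},
$$|\nabla U|^2\lesssim\sum_{\alpha,\alpha'\in S,\ \la\alpha,\alpha'\ra\ne0}u_\alpha^3u_{\alpha'}^3\le\|u\|^6,\qquad |L^\circ U|\lesssim\sum_{\alpha\in S}\theta_\alpha u_\alpha^2=\|u\|^4.$$
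This proves (2). By Lemmas \ref{burgers} and \ref{blocks}(2), we have $L^\circ|A|^2=\Gamma_2+2\la A,\nabla U\ra$ and $\Gamma_2\lesssim1$. Also $\Gamma(|A|^2)=4|(\mathrm{Hess}\,\phi)A|^2\le4\Gamma_2|A|^2$, and (3) follows.

Finally, let $\|v\|\le\epsilon\le1/2$. Then $\|u\|\ge1/2$, which settles the Dunkl case. In the Bessel case, bilinearity and Lemma \ref{blocks} give $|\Psi(u,u)|\ge c_1-c_2\epsilon$ with absolute constants $c_1,c_2>0$. It suffices to take $\epsilon\le c_1/(2c_2)$.
\end{proof}

\section{Total variation bounds for processes with start in the origin}

\begin{proof}[Proof of Theorem \ref{main}]
If $S=\emptyset$, then $\Lambda=0$, and $d_T=0$ by \eqref{shift}. Let $S\ne\emptyset$. By Brownian scaling, the substitution $(\lambda,T)\mapsto(a\lambda,T/a^2)$ with $a>0$ preserves $d_T$, $\bar d_T$, and $\Lambda/T$. We may thus assume that $\|u(\lambda)\|=1$, and then $\Lambda\asymp1$ by \eqref{Lambda-norm}. Put $s=1/T$. We show that there is $s_0=s_0(k_0)\in\,]0,1]$ with
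\begin{equation}\label{goal}
d_T\lesssim s\qquad\text{and}\qquad \bar d_T\gtrsim s\qquad\text{for }s\le s_0.
\end{equation}
This implies the theorem, because $\bar d_T\le d_T\le1$ and $d_T$ is nonincreasing in $T$. By Lemma \ref{inversion} we have to compare $P:=P_\lambda$ and $Q:=Q_\lambda^\rho$ on $\mathcal F_s$.

\smallskip\noindent\emph{Step 1: An intermediate measure.}
Let
$$G:=\{y\in\Omega:\ \Phi(y)<\epsilon^4,\ |y|<r_0\},\qquad r_0^2:=(|\lambda|^2+N+2\gamma)/s^2.$$
As $u$ is bounded on $G$, this set satisfies the assumptions of Proposition \ref{girsanov}. Let $\tau$ be as in that proposition and put $\hat\xi_t:=\xi_{t\wedge\tau}$. For smooth $W'$-invariant $f$ on $\Omega$, the process $f(\hat\xi_t)$ is a continuous $Q$-semimartingale. Up to time $\tau$ it has the drift $(L'+\partial_\rho)f$ and the quadratic variation $\int|\nabla f|^2dt$.

The $W'$-invariant function $F(y):=\phi(y)-\phi(\lambda)-\la\rho,y-\lambda\ra$ has the gradient $A$. By \eqref{conj}, it satisfies $(L'+\partial_\rho)F+\frac12|A|^2=U-\frac12|\rho|^2$. Hence
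$$D:=\exp\Bigl(F(\hat\xi_s)-\int_0^{s\wedge\tau}\bigl(U(\xi_t)-\tfrac12|\rho|^2\bigr)\,dt\Bigr)$$
is the value at time $s$ of the stochastic exponential of the martingale part of $F(\hat\xi_t)$. This exponential is bounded, so $P^\circ:=D\,Q$ is a probability measure on $\mathcal F_s$. We write $\E^\circ$ for its expectation. By Girsanov's theorem \cite[Ch.~VIII]{RY}, for $f$ as above and $t\le s$,
\begin{equation}\label{mart}
f(\hat\xi_t)-f(\lambda)-\int_0^{t\wedge\tau}L^\circ f(\xi_r)\,dr
\end{equation}
is a continuous $P^\circ$-martingale with quadratic variation $\int_0^{t\wedge\tau}|\nabla f(\xi_r)|^2dr$. Let $M$ be this martingale for $f=F$. Since $L^\circ F=U-\frac12|\rho|^2+\frac12|A|^2$, we have
\begin{equation}\label{logD}
\log D=M_s+\tfrac12[M]_s,\qquad [M]_s=\int_0^{s\wedge\tau}|A(\xi_t)|^2\,dt.
\end{equation}
Finally, $Q=\exp(\la\rho,\xi_s-\lambda\ra-s|\rho|^2/2)\,Q_\lambda$, so Proposition \ref{girsanov} yields
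\begin{equation}\label{P-Pcirc}
P=\exp\Bigl(-\int_0^s\kappa(\xi_t)\,dt\Bigr)P^\circ\qquad\text{on }\{s<\tau\}.
\end{equation}

\smallskip\noindent\emph{Step 2: Moment bounds.}
The numbers $\mu_1:=\sup_{t\le s}\E^\circ\Phi(\hat\xi_t)$ and $\mu_2:=\sup_{t\le s}\E^\circ|A(\hat\xi_t)|^4$ are finite. By \eqref{mart} and Proposition \ref{lyapunov}, they satisfy $\mu_1\lesssim s\mu_1^{1/2}$ and $\mu_2\lesssim s(\mu_2^{1/2}+\mu_2^{3/4})$. As $s\le1$, it follows that
\begin{equation}\label{moments}
\mu_1\lesssim s^2,\qquad\mu_2\lesssim s^2,\qquad \E^\circ\bigl([M]_s^2\bigr)\le s^2\mu_2\lesssim s^4.
\end{equation}
On $\{\tau\le s\}$ we have $P^\circ$-a.s.\ $\Phi(\hat\xi_s)=\epsilon^4$ or $|\hat\xi_s|=r_0$. Since $L^\circ|y|^2=N+2\gamma$, we also have $\E^\circ|\hat\xi_s|^2\le r_0^2s^2$. Markov's inequality, and then \eqref{P-Pcirc} with $\kappa\lesssim1$, give
\begin{equation}\label{exit}
P^\circ(\tau\le s)\lesssim s^2,\qquad P(\tau\le s)\lesssim s.
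\end{equation}

\smallskip\noindent\emph{Step 3: The upper bound.}
By \eqref{logD} and \eqref{moments}, the relative entropy of $P^\circ$ w.r.t.\ $Q$ is $\E^\circ\log D=\frac12\E^\circ[M]_s\lesssim s^2$. Pinsker's inequality gives $d_{TV}(P^\circ,Q)\lesssim s$. Both $P$ and $P^\circ$ dominate $\mathbf 1_{\{s<\tau\}}P$, so $d_{TV}(P,P^\circ)\le P(\tau\le s)\lesssim s$. Hence $d_T\lesssim s$.

For the lower bounds we note that $\E_Q(\sqrt D-1)^2\le\E^\circ\log D\lesssim s^2$. The triangle inequality in $L^2(Q)$ thus shows that
\begin{equation}\label{hellinger}
Q(B)\lesssim P^\circ(B)+s^2\qquad\text{for all }B\in\mathcal F_s.
\end{equation}

\smallskip\noindent\emph{Step 4: The lower bound in the Dunkl case.}
Fix a smooth function $\chi:[0,\infty[\to[0,1]$ with $\chi=1$ on $[0,\epsilon^4]$ and $\chi=0$ on $[1,\infty[$. Put $f:=\chi(\Phi)$ on $\Omega$ and $f:=0$ elsewhere. Then $f$ is smooth on $\R^N$, because $\Phi\to\infty$ at $\partial\Omega$. On $\Omega$ we have $Lf=L^\circ f-\kappa f$. This is $O(1)$ by Proposition \ref{lyapunov}, and it equals $-\kappa$ on $G$. For regular $y\notin\Omega$,
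$$Lf(y)=\frac12\sum_{\alpha\in S}k(\alpha)u_\alpha(\sigma_\alpha y)^2f(\sigma_\alpha y),$$
and each summand is $O(1)$. If $\sigma_\alpha y,\sigma_{\alpha'}y\in\Omega$ with $\alpha,\alpha'\in S$, then $\sigma_\alpha\lambda=\sigma_{\alpha'}\lambda$ by \eqref{disjoint}, and so $\alpha=\alpha'$. Thus at most one summand is nonzero, and $|Lf|\lesssim1$ on $\R^N$.

Since $\kappa\gtrsim1$ on $G$, Dynkin's formula and \eqref{exit} give, with some constant $c_3>0$,
$$1-\E_Pf(\xi_s)=-\int_0^s\E_PLf(\xi_t)\,dt\ge c_3s-O(s^2).$$
On the other hand, $1-\E_Qf(\xi_s)\le Q(\tau\le s)\lesssim s^2$ by \eqref{exit} and \eqref{hellinger}. Hence $\bar d_T\ge c_3s-O(s^2)$.

\smallskip\noindent\emph{Step 5: The lower bound in the Bessel case.}
Here $\Gamma_2\gtrsim1$ on $G$. By \eqref{mart}, Proposition \ref{lyapunov}(3), \eqref{moments}, and \eqref{exit}, there is a constant $c_4>0$ such that for $t\le s$,
$$\E^\circ|A(\hat\xi_t)|^2\ge c_4t-O(s^{3/2}),\qquad \E^\circ\bigl(|A(\hat\xi_t)|^2;\tau\le s\bigr)\lesssim s^2.$$
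Integration over $t$ shows that $\E^\circ M_s^2=\E^\circ[M]_s\gtrsim s^2$ for small $s$. By the Burkholder--Davis--Gundy inequality and \eqref{moments}, $\E^\circ M_s^4\lesssim s^4$. The Paley--Zygmund inequality now gives constants $c_5,c_6>0$ with $P^\circ(|M_s|\ge c_5s)\ge c_6$. Moreover, $P^\circ([M]_s>c_5s)\lesssim s^2$ by \eqref{moments}. Therefore, by \eqref{logD},
\begin{equation}\label{anti}
P^\circ(|\log D|\ge c_5s/2)\ge c_6-O(s^2).
\end{equation}

We next show that $D$ is nearly a function of $\xi_s$. Put $\eta:=\int_0^{s\wedge\tau}(U(\xi_t)-U(\lambda))\,dt$. By \eqref{mart} and Proposition \ref{lyapunov}(2), we have $\E^\circ(U(\hat\xi_t)-U(\lambda))^2\lesssim s$, and so $\E^\circ\eta^2\lesssim s^3$. Let $B:=\{s<\tau,\ |\eta|\le1\}$. As $\kappa=0$, the measures $P$ and $P^\circ$ agree on $B$. By \eqref{exit} and \eqref{hellinger}, the complement of $B$ has probability $O(s^2)$ under $P^\circ$, $P$, and $Q$. On $B$,
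$$D^{-1}=\psi(\xi_s)e^\eta\qquad\text{with}\qquad\psi:=\exp\bigl(-F+s(U(\lambda)-|\rho|^2/2)\bigr).$$
Put $g:=\mathrm{sgn}(1-\psi)$ on $G$ and $g:=0$ elsewhere. If $g(\xi_s)\ne\mathrm{sgn}(1-D^{-1})$ at a point of $B$, then $|\log D|\le|\eta|$ there, and thus $|1-D^{-1}|\le2|\eta|$. Hence $g(\xi_s)(1-D^{-1})\ge|1-D^{-1}|-4|\eta|$ on all of $B$. We conclude that
$$2\bar d_T\ge\E_Pg(\xi_s)-\E_Qg(\xi_s)\ge\E^\circ\bigl(|1-D^{-1}|;B\bigr)-O(s^{3/2}).$$
By \eqref{anti}, the right hand side is $\gtrsim s$ for small $s$. This completes the proof of \eqref{goal}.
\end{proof}

\section{Strong laws and central limit theorems for arbitrary starting points}

We return to arbitrary $k\ge0$. Constants may now depend on $R,k,\lambda,x,y$.

\begin{proof}[Proof of Theorem \ref{start}]
We first check that $\log K'(\cdot,y)$ has the gradient $\Pi y$ at $\lambda$. As $W'$ fixes $\lambda$, we have $(\mathcal T'_jf(\lambda))_j=\Sigma\nabla f(\lambda)$ for smooth $f$. In the Dunkl case the claim thus follows from the eigenvalue equation. In the Bessel case we average the Dunkl kernels of $R'$ with the second arguments $gy$, $g\in W'$. They all have the value $e^{\la\lambda,y\ra}$ at $\lambda$, so the gradient is $\Sigma^{-1}|W'|^{-1}\sum_ggy=\Pi y$.

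Now let $s=1/T\le1$, and apply Proposition \ref{girsanov} to a small ball $G$ around $\lambda$. By \eqref{drift}, the densities of $Q_\lambda^y$ and of $P_\lambda^x$ w.r.t.\ $Q_\lambda$ on $\mathcal F_s$ are
$$q=e^{-s|y|^2/2}\frac{K'(\xi_s,y)}{K'(\lambda,y)}\qquad\text{and}\qquad p=e^{-s|x|^2/2}\frac{K(\xi_s,x)}{K(\lambda,x)}\,\Xi_s,$$
the latter on $\{s<\tau\}$ only. Under $Q_\lambda$ we can write $\xi=\lambda+Z$. As $|Z|$ is a classical Bessel process, $Z^*:=\sqrt s+\sup_{t\le s}|Z_t|$ satisfies $\E(Z^*)^n=O(s^{n/2})$ for each $n$. In particular, $Q_\lambda(\tau\le s)=O(s^4)$. The bound $K'(z,y)\le e^{|z||y|}$ shows that $\E q^2=O(1)$, and hence $Q_\lambda^y(\tau\le s)=O(s^2)$. By \eqref{small-time},
\begin{equation}\label{pq}
d_T(x,y)=\E\bigl((q-p)^+;s<\tau\bigr)+O(s^2).
\end{equation}

On $\{s<\tau\}$, Taylor's formula gives $q-p=\la b,Z_s\ra+O((Z^*)^2)$. We insert this into \eqref{pq} and drop the restriction $s<\tau$, which costs $O(s^2)$ by the Cauchy--Schwarz inequality. Scaling then gives the expansion in (1). In the Dunkl case, $Z_1$ has an a.e.\ positive density. In the Bessel case, $m(x)\perp R'$ by the invariance of $J_k$. So $b\perp R'$, and $\la b,Z_1\ra$ is centered normal with variance $|b|^2$. In both cases the leading term vanishes precisely for $b=0$. Since $\Sigma$ and $\Pi$ are the identity on $(R')^\perp$, this happens for $y=\Sigma m(x)+\rho$.

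For (2) let $x=0$ and $y=\rho$. By \eqref{conj},
$$U(\lambda)-\tfrac12|\rho|^2=L'\phi(\lambda)=\tfrac12\Delta\phi(\lambda)+\sum_{\beta\in R'_+}k(\beta)\partial_\beta^2\phi(\lambda)=-\tfrac12\tr(H\Sigma).$$
Moreover, $2\kappa(\lambda)=h$. On $\{s<\tau\}$ we therefore have $q=1+O(Z^*)$ and
$$\log(q/p)=\tfrac12\bigl(\la Z_s,HZ_s\ra-s\tr(H\Sigma)+sh\bigr)+O((Z^*)^3).$$
Hence $q-p$ has the same expansion, and (2) follows from \eqref{pq} as before.
\end{proof}

For the last proof we use the maximal coupling theorem of Goldstein \cite{G}. It states that any two random sequences in a standard Borel space can be coupled such that, for each $n$, the probability that they differ at some index $\ge n$ equals the total variation distance between the laws of their tails from index $n$ on.

\begin{proof}[Proof of Theorem \ref{coupling}]
Let $\nu$ be the initial distribution. By Theorem \ref{start}(1) and dominated convergence,
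\begin{equation}\label{tail}
d_{TV}\bigl((X_t-t\lambda)_{t\ge T},(Z_t)_{t\ge T}\bigr)\le\int d_T(x,0)\,d\nu(x)\longrightarrow0\qquad(T\to\infty).
\end{equation}
Goldstein's theorem, applied to the path segments on the intervals $[n,n+1]$, gives the coupling. Part (1) now follows from the law of the iterated logarithm for the classical Bessel process $|Z|$; see \cite[Ch.~XI]{RY}. As RCLL paths are locally bounded, $\sup_{t\ge0}|X_t-t\lambda-Z_t|$ is a.s.\ finite. Together with the scaling property of $Z$, this proves the functional CLT in (2). The convergence in total variation follows from \eqref{tail}.
\end{proof}

\begin{remark}
Let $X_0=x$, and let $Y$ have the law $Q_y$ with $y=\Sigma m(x)+\rho$. The same argument gives a coupling with $X_t=t\lambda+Y_t$ for all $t\ge\zeta$, where the probability of $\{\zeta>T\}$ is $O(1/T)$. For $x=0$, positive $k$, and $S\ne\emptyset$, no coupling achieves a smaller order, by Theorem \ref{main}.
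\end{remark}

\begin{remark}
The hybrid Dunkl-Bessel processes of \cite{V1} arise from \eqref{drift} if $P_x$ is the law of a Dunkl process and $K=J_k$. Their laws are thus the mixtures
$$\sum_{g\in W}\frac{E_k(x,g\lambda)}{|W|\,J_k(x,\lambda)}\,P_x^{g\lambda}$$
of Dunkl processes with drift. By Theorem \ref{coupling}, $X_t/t$ converges a.s.\ to a random point $g\lambda$, where $g$ is chosen with these weights. Conditionally on this limit, all assertions of that theorem hold with $g\lambda$ in place of $\lambda$.
\end{remark}

\begin{thebibliography}{CGY}

\bibitem[CGY]{CGY} O. Chybiryakov, L. Gallardo, M. Yor, Dunkl processes and their radial parts relative to a root system. In: P. Graczyk et al. (eds.), Harmonic and stochastic analysis of Dunkl processes. Hermann, Paris 2008, 113--197.

\bibitem[D]{D} C.F. Dunkl, Differential-difference operators associated to reflection groups. Trans. Amer. Math. Soc. 311 (1989), 167--183.

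\bibitem[GY]{GY} L. Gallardo, M. Yor, Some new examples of Markov processes which enjoy the time-inversion property. Probab. Theory Relat. Fields 132 (2005), 150--162.

\bibitem[G]{G} S. Goldstein, Maximal coupling. Z. Wahrsch. Verw. Gebiete 46 (1979), 193--204.

\bibitem[H]{H} J.E. Humphreys, Reflection Groups and Coxeter Groups. Cambridge University Press, 1990.

\bibitem[Ka]{Ka} M. Katori, Reciprocal time relation of noncolliding Brownian motion with drift. arXiv:1204.5629.

\bibitem[RY]{RY} D. Revuz, M. Yor, Continuous Martingales and Brownian Motion. 3rd ed., Springer, Berlin 1999.

\bibitem[R1]{R1} M. R\"osler, Generalized Hermite polynomials and the heat equation for Dunkl operators. Comm. Math. Phys. 192 (1998), 519--542.

\bibitem[R2]{R2} M. R\"osler, Short-time estimates for heat kernels associated with root systems. In: C. Dunkl et al. (eds.), Special Functions (Hong Kong 1999). World Scientific, Singapore 2000, 309--323.

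\bibitem[RV1]{RV1} M. R\"osler, M. Voit, Markov processes related with Dunkl operators. Adv. Appl. Math. 21 (1998), 575--643.

\bibitem[RV2]{RV2} M. R\"osler, M. Voit, Dunkl theory, convolution algebras, and related Markov processes. In: P. Graczyk et al. (eds.), Harmonic and stochastic analysis of Dunkl processes. Hermann, Paris 2008, 1--112.

\bibitem[V1]{V1} M. Voit, Bessel and Dunkl processes with drift. Preprint 2025, arXiv:2512.10625.

\bibitem[V2]{V2} M. Voit, A central limit theorem for Bessel and Dunkl processes with drift. Preprint 2026, arXiv:2609.10040.

\bibitem[W]{W} S. Watanabe, On time inversion of one-dimensional diffusion processes. Z. Wahrsch. Verw. Gebiete 31 (1975), 115--124.

\end{thebibliography}

\end{document}
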